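# Random Feature Maps Beyond the Maclaurin Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Maclaurin features estimate a dot product kernel $f(\langle x,y\rangle)$ on an $\ell_1$ ball without bias, and with a bound that does not depend on the input dimension. We determine how far this guarantee extends when the kernel may be indefinite and the features pseudo-Euclidean. On Euclidean balls it requires an absolutely convergent Maclaurin series. On $\ell_q$ balls with $1\le q<2$ it does not even require analyticity. The correct condition is Gevrey regularity of order $2/q$, and we give an exact formula for the radius at which the guarantee fails. We also construct explicit feature maps for every real analytic $f$ on every $\ell_1$ ball. For merely continuous $f$, we show that the optimal embedding dimension on the $\ell_1$ ball is exponential in the square root of the approximate degree of $f$, whereas Maclaurin features pay exponentially in the degree itself.

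## 1 Introduction

A random feature map replaces a kernel by the expectation of an inner product in a small explicit space. Averaging independent copies of the map turns a kernel method into a linear one. The number of copies needed is governed by the size of a single feature, so on high dimensional data one wants a bound on this size that does not grow with the dimension.

Kar and Karnick (2012) obtained such a bound for kernels $K(x,y)=f(\langle x,y\rangle)$ on an $\ell_1$ ball, a domain that contains all normalized histograms. They sample a term of the Maclaurin series of $f$ and estimate it by a product of random projections. By Schoenberg's theorem, every $f$ that is positive definite in all dimensions has such a series, with non-negative coefficients. They remark that negative coefficients lead to pseudo-Euclidean embeddings, and they handle a finite radius of convergence by shrinking the data.

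Once positive definiteness is dropped, however, nothing guarantees that the Maclaurin series is the right tool. The series of the sigmoid kernel $\tanh(\beta\langle x,y\rangle)$ diverges on part of the unit ball when $\beta>\pi/2$, although the kernel is bounded and smooth there. Other smooth functions are not represented by their series on any neighborhood of zero. We ask whether these are limits of one construction or of all feature maps. The answer turns out to depend on the shape of the ball.

## 2 Related Work

Random features were introduced by Rahimi and Recht (2007) for translation invariant kernels. The construction of Kar and Karnick (2012) has since been improved in speed and variance (Pham and Pagh, 2013; Ahle et al., 2020; Wacker et al., 2022). These methods reach a general $f$ through its monomials. Budzinskiy (2024) proves dimension-free entrywise low rank approximations for possibly indefinite dot product kernels on Euclidean balls. He also uses the Taylor series, under the hypothesis $|f^{(n)}|\le CM^n$.

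Ong et al. (2004) studied learning with kernels that are differences of positive definite ones. Liu et al. (2021) gave unbiased features for indefinite translation invariant kernels by sampling a signed spectral measure. The size of these features is the total mass of that measure, which can depend on the dimension.

A different line of work exploits the $\ell_1$ constraint. Gopalan et al. (2025) estimate the inner product of two probability vectors within $\epsilon$ using $\tilde O(\epsilon^{-2/3})$ bits of communication, and show that this is essentially optimal. The standard conversion of protocols into factorizations then gives features of size $\exp(\tilde O(\epsilon^{-2/3}))$ and bias $O(\epsilon)$ for Lipschitz $f$. This is the best earlier bound we can derive for such kernels. We show that the true exponent for feature maps is $1/2$.

Several of our tools have clear antecedents.

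- Relating the functions that operate on a Banach algebra to the growth of imaginary exponentials is classical (Helson et al., 1959).
- Fourier analysis in the logarithm of a coordinate underlies the feature maps of Vedaldi and Zisserman (2010).
- Separating large coordinates from small ones is a standard device in sketching.
- Lafforgue and de la Salle (2011) and Parcet et al. (2022) obtain regularity of Schur multipliers by averaging over pairs of points on a sphere with a fixed inner product. Lemma 12 uses a similar average.
- Razborov (2003) and Sherstov (2011) derive matrix lower bounds from approximate degree on Boolean inputs.

### 2.1 Our Contribution

We prove three results.

1. For every continuous $f$ and $1\le q<2$, we find the exact radius up to which the $\ell_q$ ball carries unbiased features of dimension-free size (Theorem 1). To our knowledge, it was not known that any non-analytic $f$ has such features on a ball.
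2. On the $\ell_1$ ball we give explicit bounded features, each computable in time linear in the number of non-zero input coordinates (Algorithm 1). For the sigmoid kernel we find the sharp exponential rate of the least possible feature size (Corollary 8).
3. For every continuous $f$ we bound the optimal embedding dimension from both sides in terms of approximate degree (Theorem 13). For $\max\{\langle x,y\rangle,0\}$ on the unit $\ell_1$ ball, it is $\exp(\Theta(\epsilon^{-1/2}))$ in high dimension, up to a factor $\log d$.

The formula in Theorem 1 contains one constant $\kappa_q$ that does not depend on $f$. We show that $0.87<\kappa_1\le1.5$, but we have no closed form for it. As with a radius of convergence, the theorem does not decide what happens at the critical radius itself.

Throughout, $f:\mathbb R\to\mathbb R$ is continuous, $1\le q<2$ unless stated otherwise, and $\alpha=q/2$. We write $\mathcal B_q^d(R)=\{x\in\mathbb R^d:\|x\|_q\le R\}$. The union of these balls over $d$, viewed as a set of finitely supported sequences, is $\mathcal B_q(R)$. A pseudo-Euclidean space is $\mathbb R^D$ with a form $[z,z']=\sum_i\pm z_iz_i'$. We identify $\mathbb C$ with the plane of signature $(1,1)$ through $[z,z']=\operatorname{Re}(zz')$. The Fourier transform is $\hat g(\lambda)=\int g(t)e^{-i\lambda t}dt$. Constants $c,C>0$ may change from line to line and never depend on $d$.

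## 3 A Characterization of Kernels with Dimension-Free Features

A random map $Z$ into a pseudo-Euclidean space is *unbiased* for $K$ if $\mathbb E[Z(x),Z(y)]=K(x,y)$ for all $x,y$. Its *cost* is $\sup_x\mathbb E\|Z(x)\|_2^2$. We call $f$ *admissible* on $\mathcal B_q(R)$ if $f(\langle x,y\rangle)$ has unbiased maps on the balls $\mathcal B_q^d(R)$ whose costs are bounded in $d$. Let $R_q(f)$ be the supremum of the admissible radii, or $0$ if there are none.

The relevant measure of smoothness is the *Gevrey radius* $\rho(t)$. It is the supremum of the $r>0$ for which $f$ is smooth on some neighborhood of $t$ and satisfies there, for some $M$,

$$|f^{(n)}|\le M\,r^{-n}(n!)^{1/\alpha}\qquad\text{for all } n\ge0. \tag{1}$$

We put $\rho(t)=0$ if there is no such $r$. Since $1/\alpha>1$, we have $\rho(t)=\infty$ wherever $f$ is analytic.

For $G:X\times Y\to\mathbb C$, let $\gamma(G)$ be the infimum of $\sup_x\|u(x)\|\cdot\sup_y\|v(y)\|$ over all Hilbert space factorizations $G(x,y)=\langle u(x),v(y)\rangle$. This is the $\gamma_2$ norm, also called the Schur multiplier norm. Let $N(z)$ be its value for the kernel $e^{i\langle x,y\rangle}$ on $\mathcal B_q(z^{1/q})$, and put

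$$\kappa_q=\sup_{z>0}\frac{\log N(z)}{z}.$$

**Theorem 1.** *For $1\le q<2$ we have $0<\kappa_q<\infty$, and every continuous $f$ satisfies*

$$R_q(f)^q=\inf_{t\in\mathbb R}\left\{|t|^{\alpha}+\frac{\rho(t)^{\alpha}}{\alpha\kappa_q}\right\}.$$

*In particular, $R_1(f)=\inf_t\big\{\sqrt{|t|}+\tfrac{2}{\kappa_1}\sqrt{\rho(t)}\big\}$.*

The two terms divide the budget $R^q$ of a point in the ball. Moving the inner product to $t$ uses $|t|^\alpha$ of it. The rest can be spread over many small coordinates, which test the smoothness of $f$ at $t$.

We use the following standard properties of $\gamma$ (Linial et al., 2007; Lee et al., 2008; Pisier, 2012).

**Fact 2.**

1. *$\gamma$ is a norm and is the supremum of its values on finite submatrices. It does not increase when $x$ and $y$ are replaced by functions of $x$ and of $y$ respectively.*
2. *$\gamma(GH)\le\gamma(G)\gamma(H)$ for pointwise products, and $\gamma(G\otimes H)=\gamma(G)\gamma(H)$.*
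3. *If $X$ and $Y$ are split into finitely many parts, then $\gamma(G)$ is at most the sum of the norms of the blocks.*
4. *A $k\times k$ matrix has $\gamma(G)\ge\|G\|_{\rm tr}/k$. A real matrix of rank $D$ has $\gamma(G)\le\sqrt D\sup|G|$.*
5. *(Grothendieck's inequality.) A finite real matrix can be written as $G(x,y)=2\gamma(G)\,\mathbb E[U(x)V(y)]$ with random signs $U(x),V(y)$.*

**Lemma 3.** *Let $K$ be real and symmetric on a set $\Omega$. Every unbiased map for $K$ has cost at least $\gamma(K)$. If $\gamma(K)<\infty$, there is an unbiased $Z:\Omega\to\mathbb C$ with $|Z(x)|^2\le2\gamma(K)$ surely.*

*Proof.* An unbiased map is a factorization through $L^2$, which gives the first claim. Fact 2.5 extends from finite subsets to all of $\Omega$, by weak compactness of the probability measures on $\{\pm1\}^\Omega\times\{\pm1\}^\Omega$. Take $Z=\sqrt{2\gamma(K)}\,\big(\frac{U+V}2+i\frac{U-V}2\big)$. Then $|Z|^2=2\gamma(K)$, and $[Z(x),Z(y)]=\gamma(K)\big(U(x)V(y)+U(y)V(x)\big)$ has mean $K(x,y)$. □

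Thus $f$ is admissible on $\mathcal B_q(R)$ exactly when $\gamma(f(\langle x,y\rangle))$ is finite there. Requiring bounded features, as Kar and Karnick do, gives the same class of functions. So does requiring the kernel to be a difference of two bounded positive definite kernels.

### 3.1 The Oscillatory Kernel

Expanding $e^{ist}$ in powers of $st$ gives features of mean square $e^{s^2}$. We get polynomial growth instead by keeping two terms of the series and replacing the rest by a random power of complex degree.

**Lemma 4.** *There is an explicit random function $W:\mathbb R\to\mathbb C$ with $W(0)=1$ such that, for all real $s,t$,*

$$\mathbb E[W(s)W(t)]=e^{ist},\qquad |W(s)|\le e^{3|s|/2},\qquad \mathbb E|W(s)|^2\le1+s^2+\tfrac32|s|^3 .$$

*Proof.* For $\operatorname{Re}z>0$, the Cahen–Mellin formula reads $e^{-z}=\frac1{2\pi i}\int_{\operatorname{Re}w=1}\Gamma(w)z^{-w}dw$. Moving the contour past the poles at $0$ and $-1$ gives

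$$e^{-z}=1-z+\frac1{2\pi}\int_{\mathbb R}\Gamma(w)z^{-w}\,d\tau,\qquad w=-\tfrac32+i\tau .$$

On this line,

$$|\Gamma(w)|^2=\frac{\pi}{(\tau^2+\frac14)(\tau^2+\frac94)\cosh\pi\tau},\qquad \left|\cos\tfrac{\pi w}2\right|^2=\left|\sin\tfrac{\pi w}2\right|^2=\tfrac12\cosh\pi\tau .$$

The integrand is therefore $O(|z|^{3/2}/(1+\tau^2))$ uniformly for $\operatorname{Re}z\ge0$, and the identity extends to $z=-ist$ by dominated convergence. We obtain

$$e^{ist}=1+ist+\sum_{\nu=0}^1\int_{\mathbb R}m_\nu(\tau)\,|st|^{3/2-i\tau}\operatorname{sgn}(st)^\nu\,d\tau,$$

where $m_0=\frac1{2\pi}\Gamma(w)\cos\frac{\pi w}2$ and $m_1=\frac i{2\pi}\Gamma(w)\sin\frac{\pi w}2$. Since $(\tau^2+\frac14)(\tau^2+\frac94)\ge(\tau^2+\frac34)^2$, we have $|m_\nu(\tau)|\le(8\pi)^{-1/2}(\tau^2+\frac34)^{-1}$.

Draw $\tau$ from the Cauchy density $p(\tau)=\frac{\sqrt3}{2\pi}(\tau^2+\frac34)^{-1}$. Independently, draw a fair bit $\nu$ and two fair signs $\omega,\omega'$. The weight $\xi=2m_\nu(\tau)/p(\tau)$ satisfies $|\xi|\le\sqrt{2\pi/3}<\frac32$. With either square root of $\xi$, set

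$$W(s)=1+\omega\,e^{i\pi/4}s+\omega'\,\xi^{1/2}|s|^{3/2-i\tau}\operatorname{sgn}(s)^\nu, \tag{2}$$

where the last term is $0$ at $s=0$. Averaging over the signs removes all cross terms, which gives the first and third claims. For the second, the AM–GM inequality gives $\frac12|s|+\frac98s^2\ge\frac32|s|^{3/2}$. Hence $|W(s)|\le1+\frac32|s|+\frac98s^2\le e^{3|s|/2}$. □

With independent copies $W_1,W_2,\dots$, the product $\mathbf W(x)=\prod_jW_j(x_j)$ satisfies

$$\mathbb E[\mathbf W(x)\mathbf W(y)]=e^{i\langle x,y\rangle},\qquad \mathbb E|\mathbf W(x)|^2\le\prod_j\big(1+x_j^2+\tfrac32|x_j|^3\big). \tag{3}$$

**Lemma 5.** *We have $(2/\pi)^\alpha\log3\le\kappa_q\le\frac52$, and $0.87<\kappa_1\le\frac32$.*

*Proof.* For $s\ge0$ we have $1+s^2+\frac32s^3\le e^{3s/2}$. Indeed, the degree five Taylor polynomial of the right side, minus the left side, is

$$\big(\tfrac32s+\tfrac{81}{1280}s^5\big)+\big(\tfrac18s^2+\tfrac{27}{128}s^4\big)-\tfrac{15}{16}s^3\ \ge\ \big(0.616+0.324-\tfrac{15}{16}\big)s^3\ \ge\ 0$$

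by the AM–GM inequality. Treating $s\le1$ and $s\ge1$ separately, we also get $1+s^2+\frac32s^3\le\exp(\frac52s^q)$. Both upper bounds now follow from (3).

For the lower bound, restrict $e^{i\langle x,y\rangle}$ to the $2d$ points $\pm\sqrt{\pi/2}\,e_j$. The resulting matrix is normal. Its eigenvalues are $2d-2$, $-2$ and $2i$, with multiplicities $1$, $d-1$ and $d$. Fact 2.4 gives $N((\pi/2)^\alpha)\ge(6d-4)/(2d)$, and we let $d\to\infty$. □

From now on we write $\kappa=\kappa_q$. Rescaling the two arguments shows that, for real $\lambda$,

$$\gamma\big(e^{i\lambda\langle x,y\rangle}\big)\le\exp\big(\kappa\sqrt{ab}\,|\lambda|^\alpha\big)\quad\text{on }\{\|x\|_q^q\le a\}\times\{\|y\|_q^q\le b\}. \tag{4}$$

By Fourier inversion, every continuous integrable $g$ and every real $s$ therefore satisfy

$$\gamma\big(g(s+\langle x,y\rangle)\big)\le\frac1{2\pi}\int|\hat g(\lambda)|\,e^{\kappa R^q|\lambda|^\alpha}d\lambda\quad\text{on }\mathcal B_q(R). \tag{5}$$

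### 3.2 Gevrey Functions

Fix $\theta\in(1,1/\alpha)$. A *cutoff* is a real, smooth, compactly supported $\chi$ with $|\chi^{(n)}|\le C^{n+1}(n!)^\theta$ for all $n$. Every finite open cover of a compact interval has a subordinate partition of unity made of cutoffs (Rodino, 1993). The next lemma is standard, but we need its exact constants.

**Lemma 6.** *Let $r,\sigma>0$. In the following, $C$ depends only on $\alpha,r,\sigma$ and $\chi$.*

1. *Suppose $\sigma>r^\alpha/\alpha$. If $g$ is continuous and integrable and $|\hat g(\lambda)|\le Me^{-\sigma|\lambda|^\alpha}$, then $g$ satisfies (1) on $\mathbb R$ with $CM$ in place of $M$.*
2. *Suppose $\sigma<r^\alpha/\alpha$. If $\|g^{(n)}\|_{L^1}\le Mr^{-n}(n!)^{1/\alpha}$ for all $n\ge0$, then $|\hat g(\lambda)|\le CMe^{-\sigma|\lambda|^\alpha}$.*
3. *If $f$ satisfies (1) near the support of a cutoff $\chi$, then $\|(\chi f)^{(n)}\|_{L^1}\le CMr^{-n}(n!)^{1/\alpha}$ for all $n\ge0$.*

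*Proof.* The inequality $u^n/n!\le e^u$ at $u=(r|\lambda|)^\alpha$ gives

$$|\lambda|^n\le r^{-n}(n!)^{1/\alpha}\exp\big(r^\alpha|\lambda|^\alpha/\alpha\big). \tag{6}$$

Part 1 follows by differentiating the inversion formula and inserting (6).

For part 2, integration by parts gives $|\hat g(\lambda)|^\alpha(r|\lambda|)^{\alpha n}/n!\le M^\alpha$. Multiply by $(\alpha\sigma/r^\alpha)^n$ and sum over $n$. The left side becomes $|\hat g(\lambda)|^\alpha e^{\alpha\sigma|\lambda|^\alpha}$, and the right side is a convergent geometric series.

For part 3, note that $\binom nk((n-k)!)^{1/\alpha}\le(n!/k!)^{1/\alpha}$. Leibniz's rule then gives

$$|(\chi f)^{(n)}|\le Mr^{-n}(n!)^{1/\alpha}\sum_k\frac{r^k\|\chi^{(k)}\|_\infty}{(k!)^{1/\alpha}}.$$

The series converges because $\theta<1/\alpha$, and the support of $\chi$ is bounded. □

Taking $f=1$ shows that $\hat\chi$ decays faster than $e^{-\sigma|\lambda|^\alpha}$ for every $\sigma$. By (5), the norm $\gamma(\chi(s+\langle x,y\rangle))$ on any fixed ball $\mathcal B_q(R)$ is bounded uniformly in $s$.

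### 3.3 Proof of Theorem 1

**No larger radius is admissible.** Suppose that $C_f=\gamma(f(\langle x,y\rangle))$ is finite on $\mathcal B_q(R)$, and fix $t$ with $|t|^\alpha<R^q$. We must show that $\rho(t)^\alpha/\alpha\ge\kappa(R^q-|t|^\alpha)$.

Choose $0<\kappa'<\kappa$, and choose $\delta>0$ such that $b=R^q-(|t|+2\delta)^\alpha>0$. By the definition of $\kappa$, there are $z>0$ and a finite set $S\subset\mathcal B_q(z^{1/q})$ on which $\gamma(e^{i\langle x,y\rangle})\ge e^{\kappa'z}$.

For large $\lambda$, put $k=\lfloor b\lambda^\alpha/z\rfloor$. Let $S_\lambda$ consist of all concatenations of $k$ vectors of $S$, multiplied by $\lambda^{-1/2}$. On $S_\lambda\times S_\lambda$ we have

$$\|x\|_q^q\le b,\qquad |\langle x,y\rangle|\le kz^{1/\alpha}/\lambda,\qquad \gamma\big(e^{i\lambda\langle x,y\rangle}\big)\ge e^{\kappa'zk}\ge e^{\kappa'(b\lambda^\alpha-z)}.$$

The last bound is Fact 2.2. Since $\alpha<1$, the middle bound is at most $\delta$ for large $\lambda$.

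For $|s-t|\le2\delta$, prepend the coordinate $|s|^{1/2}$ to $x$ and $\operatorname{sgn}(s)|s|^{1/2}$ to $y$. The new vectors lie in $\mathcal B_q(R)$, so $\gamma(f(s+\langle x,y\rangle))\le C_f$ on $S_\lambda$.

Let $\chi$ be a cutoff supported in $[t-\delta,t+\delta]$ and equal to $1$ near $t$. For $x,y\in S_\lambda$,

$$\widehat{\chi f}(\lambda)\,e^{i\lambda\langle x,y\rangle}=\int_{t-2\delta}^{t+2\delta}\chi(s+\langle x,y\rangle)\,f(s+\langle x,y\rangle)\,e^{-i\lambda s}\,ds .$$

Taking $\gamma$ of both sides gives

$$|\widehat{\chi f}(\lambda)|\le C\,C_f\,e^{-\kappa'b\lambda^\alpha}\qquad(\lambda\ge\lambda_0), \tag{7}$$

where $C$ and $\lambda_0$ do not depend on $f$. Since $\chi f$ is real, the same decay holds as $\lambda\to-\infty$. Lemma 6.1 now gives $\rho(t)^\alpha/\alpha\ge\kappa'b$. Letting $\delta\to0$ and $\kappa'\to\kappa$ proves the claim.

**Every smaller radius is admissible.** Suppose that $R^q+5\eta$ is less than the infimum in the theorem, for some $\eta>0$. For $|t|\le R^2$, put

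$$\sigma_t=\kappa(R^q-|t|^\alpha+4\eta).$$

Then (1) holds on an open interval $U_t\ni t$ for some $r$ with $r^\alpha/\alpha>\sigma_t$. Shrink $U_t$ so that $|u|^\alpha\ge|t|^\alpha-\eta$ for all $u\in U_t$.

Take a finite subcover of $[-R^2,R^2]$ and a subordinate partition of unity. By Lemma 6, $f$ is a finite sum on $[-R^2,R^2]$ of functions $g$, each supported in some $U_t$ and satisfying $|\hat g(\lambda)|\le Ce^{-\sigma_t|\lambda|^\alpha}$. It suffices to show that $\gamma(g(\langle x,y\rangle))<\infty$ for one such $g$.

Choose $\zeta>0$ with $(\zeta^{2-q}R^q)^\alpha\le\eta$. Write $x=x'+x''$, where $x'$ keeps the coordinates of magnitude greater than $\zeta$. Then $x'$ has at most $m=(R/\zeta)^q$ non-zero coordinates, and $\|x''\|_2^q\le\eta$. Split the ball into the finitely many classes

$$\Omega_a=\{x\in\mathcal B_q(R):a\le\|x'\|_q^q<a+\eta\},\qquad a\in\{0,\eta,2\eta,\dots\}\cap[0,R^q].$$

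For $x\in\Omega_a$ we have $\|x''\|_q^q\le R^q-a$ and $\|x\|_2^q\le\|x'\|_2^q+\|x''\|_2^q\le a+2\eta$.

On the block $\Omega_a\times\Omega_b$, it follows that $|\langle x,y\rangle|^\alpha\le\frac{a+b}2+2\eta$. So $g(\langle x,y\rangle)$ vanishes on the block unless $\frac{a+b}2\ge|t|^\alpha-3\eta$. Assume this inequality, and factor

$$e^{i\lambda\langle x,y\rangle}=e^{i\lambda\langle x'',y''\rangle}\;e^{i\langle\lambda x',y\rangle}\;e^{i\langle x'',\lambda y'\rangle}.$$

By (4) and the AM–GM inequality, the first factor has norm at most

$$\exp\big(\kappa(R^q-\tfrac{a+b}2)|\lambda|^\alpha\big)\le\exp\big((\sigma_t-\kappa\eta)|\lambda|^\alpha\big).$$

By (3), $\mathbb E|\mathbf W(\lambda x')|^2\le C(1+|\lambda|)^{3m}$ and $\mathbb E|\mathbf W(y)|^2\le e^{5R^q/2}$. The second factor therefore has norm at most $C(1+|\lambda|)^{3m/2}$, and so does the third. On this block,

$$\gamma\big(g(\langle x,y\rangle)\big)\le C\int(1+|\lambda|)^{3m}e^{-\kappa\eta|\lambda|^\alpha}d\lambda<\infty .$$

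Fact 2.3 and Lemma 3 complete the proof. □

### 3.4 Comparison with Euclidean Balls

For $q=2$ the Maclaurin series cannot be avoided. This is a folklore signed version of Schoenberg's theorem, and we include a proof for comparison.

**Proposition 7.** *$f$ is admissible on $\mathcal B_2(R)$ if and only if $f(t)=\sum_na_nt^n$ on $[-R^2,R^2]$ with $\sum_n|a_n|R^{2n}<\infty$.*

*Proof.* Sufficiency follows from $\gamma(\langle x,y\rangle^n)\le R^{2n}$. For necessity, let $R=1$ and let $C_f$ be the norm of the kernel. Put $F(z)=f(\frac1k\sum_jz_j)$ on $\{\pm1\}^k$. The kernel matrix on $k^{-1/2}\{\pm1\}^k$ has eigenvalues $2^k\hat F(S)$, where the $\hat F(S)$ are the Walsh coefficients of $F$. Hence $\sum_S|\hat F(S)|\le C_f$.

The polynomial $\sum_S\hat F(S)t^{|S|}$ is the mean of $F$ under independent signs of mean $t$, so it tends to $f(t)$ as $k\to\infty$. Along a subsequence, its coefficients converge to numbers $a_n$ with $\sum|a_n|\le C_f$. Thus $f(t)=\sum a_nt^n$ for $|t|<1$, and at $\pm1$ by continuity. □

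This proof uses only the normalized hypercube, whose linear kernel has $\pm1$ features obtained by sampling a coordinate. So the black-box composition theorem of Kar and Karnick (2012, Section 5) cannot be extended beyond absolutely convergent series. The gain in Theorem 1 comes from the geometry of the ball.

### 3.5 Examples

By Theorem 1, $f$ is admissible on some $\ell_q$ ball exactly when $\rho(0)>0$, and on all of them exactly when $\rho\equiv\infty$. The latter holds for every real analytic $f$, wherever its complex singularities lie. For instance, $\tanh(\beta t)$ is admissible on $\mathcal B_1(1)$ for every $\beta>0$, but on $\mathcal B_2(1)$ only for $\beta<\pi/2$. The estimates above also give its cost.

**Corollary 8.** *As $\beta\to\infty$, the least cost of an unbiased feature map for $\tanh(\beta\langle x,y\rangle)$ on $\mathcal B_1(1)$ is $\exp\big((\frac{\kappa_1^2}{2\pi}+o(1))\beta\big)$.*

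*Proof.* Let $f(t)=\tanh\beta t$ with $\beta\ge1$, and let $\chi$ be a cutoff equal to $1$ near $0$. Since $\tanh$ is bounded on $\{|\operatorname{Im}z|\le|\operatorname{Re}z|\}$, Cauchy's estimates give $|f^{(k)}(t)|\le Ck!(2/|t|)^k$. Also $\int|f'|=2$. Hence the $n$th derivative of $((1-\chi)f)'$ has $L^1$ norm at most $C^{n+1}(n!)^\theta$, uniformly in $\beta$.

The transform of $f'$ is $\pi\lambda/(\beta\sinh\frac{\pi\lambda}{2\beta})$. Using $(\chi f)'=f'-((1-\chi)f)'$ and Lemma 6.2, we get, for every fixed $\sigma$,

$$|\widehat{\chi f}(\lambda)|=\frac{\pi}{\beta\sinh\frac{\pi\lambda}{2\beta}}+O\big(e^{-\sigma\sqrt\lambda}\big)\qquad\text{uniformly in }\lambda,\beta\ge1 .$$

Take $\sigma=2\kappa$. The function $\kappa\sqrt\lambda-\frac{\pi\lambda}{2\beta}$ has maximum $\frac{\kappa^2\beta}{2\pi}$, attained at $\lambda=(\kappa\beta/\pi)^2$. The upper bound follows from (5) with $\chi=1$ on $[-1,1]$.

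For the lower bound, (7) with $t=0$ and this value of $\lambda$ gives

$$\liminf_{\beta\to\infty}\frac{\log C_f}{\beta}\ge\frac{\kappa'b\kappa}\pi-\frac{\kappa^2}{2\pi}.$$

Let $b\to1$ and $\kappa'\to\kappa$, and apply Lemma 3. □

The critical radius can be positive and finite even when the Maclaurin series vanishes identically. Let $f(t)=e^{-1/t}$ for $t>0$ and $f(t)=0$ otherwise, and let $q=1$. Then $\rho(t)=\infty$ for $t\neq0$. On the disc $|z-t|<t$ we have $\operatorname{Re}(1/z)\ge1/(2t)$, so $|f^{(n)}(t)|\le n!\,t^{-n}e^{-1/(2t)}\le2^n(n!)^2$. Thus $\rho(0)\ge\frac12$.

If $\rho(0)>\frac12$, then Lemma 6, with Cauchy's estimates away from $0$, would make the transform of $f(t)e^{-t}$ of order $O(e^{-\sigma\sqrt\lambda})$ for some $\sigma>\sqrt2$. But this transform is $2p^{-1/2}K_1(2\sqrt p)$, where $p=1+i\lambda$ and $K_1$ is the modified Bessel function. Its modulus is $e^{-(\sqrt2+o(1))\sqrt\lambda}$. Therefore $\rho(0)=\frac12$, and

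$$R_1(f)=\sqrt2/\kappa_1\in(0.94,\,1.62).$$

This kernel is admissible on no Euclidean ball.

## 4 Random Feature Maps

Lemma 3 produces bounded features through a compactness argument. On the $\ell_1$ ball we can write them down directly, because Lemma 4 gives the sure bound $|\mathbf W(x)|\le e^{3\|x\|_1/2}$. We sample a frequency where Kar and Karnick sample a degree. As in their construction, the sampling distribution is tilted to keep the estimator bounded.

---

**Algorithm 1** Random Mellin Feature Maps

**Require:** A real, continuous, integrable $g$ that equals $f$ on $[-R^2,R^2]$, with
$$C_g=\frac1\pi\int_0^\infty|\hat g(\lambda)|\,e^{3R\sqrt\lambda}\,d\lambda<\infty .$$

**Ensure:** An unbiased map $Z:\mathcal B_1^d(R)\to\mathbb C$ for $f(\langle x,y\rangle)$.

1. Draw $\lambda>0$ with density $|\hat g(\lambda)|e^{3R\sqrt\lambda}/(\pi C_g)$.
2. Draw independent copies $W_1,\dots,W_d$ of the function (2).
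3. Output
$$Z:x\mapsto\left(C_g\,e^{-3R\sqrt\lambda}\,\frac{\hat g(\lambda)}{|\hat g(\lambda)|}\right)^{1/2}\prod_{j:\,x_j\ne0}W_j\big(\sqrt\lambda\,x_j\big).$$

---

Once the map is drawn, evaluating it takes a constant number of elementary function evaluations per non-zero coordinate.

**Lemma 9.** *The output of Algorithm 1 is unbiased and satisfies $|Z(x)|^2\le C_g$ surely. A suitable $g$ exists whenever $0<R\le R_1(f)/5$, and so for every $R$ when $f$ is real analytic.*

*Proof.* The product has modulus at most $e^{3R\sqrt\lambda/2}$, which gives the bound. By (3),

$$\mathbb E[Z(x),Z(y)]=\operatorname{Re}\frac1\pi\int_0^\infty\hat g(\lambda)e^{i\lambda\langle x,y\rangle}d\lambda=g(\langle x,y\rangle)=f(\langle x,y\rangle).$$

If $R\le R_1(f)/5$, Theorem 1 gives $2\sqrt{\rho(t)}\ge4\kappa_1R>3.4R$ on $[-R^2,R^2]$. A partition of unity and Lemma 6 then produce $g$ with $|\hat g(\lambda)|\le Ce^{-3.4R\sqrt{|\lambda|}}$. □

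### 4.1 Uniform Approximation

To pass from a bounded estimator to a uniform guarantee, we round the input. Rescale so that $R=1$, and let $\tilde x$ be $x$ with each coordinate rounded toward zero to a multiple of $\zeta$. Then $\tilde x$ stays in the ball and has at most $\zeta^{-q}$ non-zero coordinates. So it takes at most $e^H$ values, where

$$H=\min\big\{d\log(1+2/\zeta),\ \zeta^{-q}\log(1+2d/\zeta)\big\}.$$

If $q^*$ is the exponent conjugate to $q$, then $\|x-\tilde x\|_{q^*}\le\zeta^{2-q}$. Hölder's inequality gives

$$|\langle x,y\rangle-\langle\tilde x,\tilde y\rangle|\le2\zeta^{2-q}. \tag{8}$$

**Theorem 10.** *Let $f$ be $L$-Lipschitz on $[-1,1]$, let $0<\epsilon\le L$, and put $\zeta=(\epsilon/4L)^{1/(2-q)}$. Let $Z_1,\dots,Z_k:\mathcal B_q^d(1)\to\mathbb C$ be independent unbiased maps with $|Z_i|^2\le B$, such as those of Algorithm 1 or Lemma 3. If $k\ge8B^2\epsilon^{-2}(2H+\log\frac2\delta)$, then with probability at least $1-\delta$ the map $\mathbf Z(x)=k^{-1/2}(Z_1(\tilde x),\dots,Z_k(\tilde x))$ satisfies*

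$$\sup_{x,y\in\mathcal B_q^d(1)}\big|[\mathbf Z(x),\mathbf Z(y)]-f(\langle x,y\rangle)\big|\le\epsilon .$$

*Proof.* By (8), rounding changes the kernel by at most $\epsilon/2$. By Hoeffding's inequality, a fixed rounded pair has error above $\epsilon/2$ with probability at most $2\exp(-k\epsilon^2/8B^2)$. There are at most $e^{2H}$ such pairs. □

## 5 Generalizing to Continuous Kernels

A function such as $\max\{t,0\}$ is admissible on no ball, but its kernel can still be approximated. Let $D_q(f,\epsilon,d)$ be the least $D\ge1$ for which some map from $\mathcal B_q^d(1)$ into a $D$-dimensional pseudo-Euclidean space reproduces $f(\langle x,y\rangle)$ within $\epsilon$ at all pairs. We place no restriction on how the map is found or computed. Let $\deg_\epsilon(f;a)$ be the least degree of a polynomial within $\epsilon$ of $f$ on $[-a,a]$.

Fix $\eta\in(0,1)$. Constants in this section depend only on $q$ and $\eta$. We first show that bounded polynomials are much cheaper than their coefficients suggest.

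**Lemma 11.** *If $P$ is a real polynomial of degree $m\ge1$ with $|P|\le2$ on $[-1-\eta,1+\eta]$, then $\gamma(P(\langle x,y\rangle))\le\exp(Cm^\alpha)$ on $\mathcal B_q(1)$. Moreover, $P$ is $Cm$-Lipschitz on $[-1,1]$.*

*Proof.* Let $J=[-1-\frac\eta2,1+\frac\eta2]$. Bernstein's growth inequality says that $|P(z)|\le2\exp\big(m\,|\operatorname{Im}\arccos\frac z{1+\eta}|\big)$. Hence $|P(z)|\le2e^{Cm|\operatorname{Im}z|}$ within distance $\eta/4$ of $J$. For $1\le n\le m$, Cauchy's estimate with radius $\eta n/(4m)$ gives $|P^{(n)}|\le2(Cm)^n$ on $J$. This bound is trivial for the other values of $n$.

Fix $r$ with $r^\alpha/\alpha=5$. By (6) with $\lambda=Cm$, the polynomial satisfies (1) on $J$ with $M=\exp(Cm^\alpha)$. Take a cutoff $\chi$ that equals $1$ on $[-1,1]$ and is supported in the interior of $J$. Lemma 6 gives $|\widehat{\chi P}(\lambda)|\le CMe^{-4|\lambda|^\alpha}$. Since $\kappa\le\frac52$, the claim follows from (5). □

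When $q=1$, the function $g=\chi P$ is a valid input to Algorithm 1, with $C_g\le\exp(C\sqrt m)$.

For the converse, we average an arbitrary approximation over pairs with a prescribed inner product. The average is a function of one variable, and every two additional coordinates give it one more derivative.

**Lemma 12.** *Let $n\ge1$, $d\ge2n+1$, $\epsilon>0$ and $\Lambda=16\pi\eta^{-2}(2n)^{1/\alpha}$. Suppose that a real kernel $G$ is within $\epsilon$ of $f(\langle x,y\rangle)$ on $\mathcal B_q^d(1)$. Then some polynomial of degree less than $2e\Lambda$ approximates $f$ on $[-1+\eta,1-\eta]$ within*

$$2\epsilon+2^{1-n}\sqrt\Lambda\,\gamma(G).$$

*Proof.* Replace $G(x,y)$ by $G(\tilde x,\tilde y)$, with $\zeta$ so small that the error is at most $2\epsilon$. This is possible by (8) and the uniform continuity of $f$ on $[-1,1]$. The new kernel comes from a finite submatrix of $G$. It therefore has a measurable, finite dimensional real factorization whose factors have norms at most $1$ and $\gamma(G)$.

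Put $b=\eta/4$, $h=b(2n)^{-1/q}$ and $a=(1-\eta+b^2)^{1/2}$. Then $a+b\le1$ and $\Lambda=\pi/h^2$. For $u,v\in[-h,h]^{2n}$ and $|s|\le a^2$, the points $x=(a,u)$ and $y=(s/a,v)$ lie in the ball. They satisfy $\langle x,y\rangle=s+\langle u,v\rangle$ and $|\langle u,v\rangle|\le b^2$.

Write the kernel at these points as $\langle U(u),V(v,s)\rangle$, with $\|U\|\le1$ and $\|V\|\le\gamma(G)$. Set $V(v,s)=0$ for $|s|>a^2$. With $u,v$ independent and uniform on the cube, define

$$g(t)=\mathbb E\,\big\langle U(u),\,V(v,\,t-\langle u,v\rangle)\big\rangle .$$

For $|t|\le1-\eta$, this averages the kernel over pairs with inner product exactly $t$. Hence $|g(t)-f(t)|\le2\epsilon$ there.

Let $\hat V$ be the transform of $V$ in $s$, and put $\psi(\lambda)^2=\mathbb E\|\hat V(v,\lambda)\|^2$. Plancherel's theorem gives $\int\psi^2\le4\pi\gamma(G)^2$. With the pairing extended bilinearly,

$$\hat g(\lambda)=\mathbb E\big[e^{-i\lambda\langle u,v\rangle}\langle U(u),\hat V(v,\lambda)\rangle\big].$$

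Consider the operator with kernel $e^{-i\lambda uv}$ on $L^2$ of the uniform probability measure on $[-h,h]$. By Plancherel's theorem again, its norm is at most $\sqrt{2\pi/|\lambda|}/(2h)=(\Lambda/2|\lambda|)^{1/2}$. Its norm is also at most $1$. Applying its $2n$-fold tensor power to each component, and then the Cauchy–Schwarz inequality, gives

$$|\hat g(\lambda)|\le\min\big\{1,(\Lambda/2|\lambda|)^n\big\}\,\psi(\lambda).$$

A second use of Cauchy–Schwarz yields

$$\frac1{2\pi}\int_{|\lambda|\le\Lambda}|\hat g|\le\sqrt\Lambda\,\gamma(G),\qquad \frac1{2\pi}\int_{|\lambda|>\Lambda}|\hat g|\le2^{-n}\sqrt\Lambda\,\gamma(G).$$

In the inversion formula for $g$, discard the range $|\lambda|>\Lambda$. On the remaining range, replace $e^{i\lambda t}$ by its Taylor polynomial of degree $k-1$, where $k=\lceil2e\Lambda\rceil\ge n$. For $|t|\le1$, this replacement has error at most $\Lambda^k/k!\le2^{-k}\le2^{-n}$. The resulting polynomial satisfies the stated bound almost everywhere on the interval, and so everywhere by continuity of $f$. □

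Together, the two lemmas give the following theorem.

**Theorem 13.** *Let $|f|\le1$ on $[-1-\eta,1+\eta]$ and let $0<\epsilon<1$. Put $m_-=\deg_{3\epsilon}(f;1-\eta)$ and $m_+=\deg_{\epsilon/2}(f;1+\eta)$. Then for every $d\ge1$,*

$$c\,\epsilon^2\exp\big(c\min\{d,\,m_-^{q/2}\}\big)\ \le\ D_q(f,\epsilon,d)\ \le\ C\epsilon^{-C}\exp\big(C\,m_+^{q/2}\big)\log(2d).$$

*For $q=1$, the upper bound is attained by Algorithm 1 on rounded inputs.*

*Proof.* For the upper bound, take a polynomial $P$ of degree $m_+$ within $\epsilon/2$ of $f$. The case $m_+=0$ is trivial. Otherwise Lemmas 3 and 11 give unbiased maps for $P$ with $B=\exp(Cm_+^\alpha)$, as does Algorithm 1 when $q=1$. Apply Theorem 10 to $P$ with accuracy $\epsilon/2$, $L=Cm_+$ and $\delta=\frac12$. Factors polynomial in $m_+$ are absorbed into the exponential.

For the lower bound, a $D$-dimensional map gives a kernel $G$ of rank at most $D$ with $|G|\le2$. By Fact 2.4, $\gamma(G)\le2\sqrt D$. Take the largest $n\ge1$ such that $2n+1\le d$ and $2e\Lambda\le m_-$. If there is none, then $\min\{d,m_-^\alpha\}\le C$ and the claim follows from $D\ge1$.

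Otherwise $n\ge c\min\{d,m_-^\alpha\}$. The polynomial of Lemma 12 has degree less than $m_-$, so its error exceeds $3\epsilon$. Therefore $2^{2-n}\sqrt{\Lambda D}>\epsilon$. Since $\Lambda\le Cn^2$, this gives $D\ge c\,\epsilon^22^n$. □

By the theorems of Jackson and Bernstein (DeVore and Lorentz, 1993), Lipschitz functions have approximate degree $O(1/\epsilon)$, and $\max\{t,0\}$ has approximate degree $\Theta(1/\epsilon)$. This gives the following.

**Corollary 14.** *For all small $\epsilon$, every $1$-Lipschitz $f$ with $|f(0)|\le1$ satisfies $D_q(f,\epsilon,d)\le\exp(C\epsilon^{-q/2})\log(2d)$. For $f(t)=\max\{t,0\}$ and $d\ge\epsilon^{-q/2}$, we have $D_q(f,\epsilon,d)\ge\exp(c\,\epsilon^{-q/2})$.*

Maclaurin features cannot reach these bounds, even if the series is chosen freely. Suppose that $\sum a_nt^n$ is within $\epsilon$ of $f$ on $[-1,1]$ and that $m_-\ge1$. Discarding the terms of degree at least $m_-$ must raise the error on $[-1+\eta,1-\eta]$ above $3\epsilon$. Hence

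$$\sum_n|a_n|>2\epsilon\,(1-\eta)^{-m_-}.$$

Whatever distribution is used to sample the degree, this sum is the mean square of a signed Random Maclaurin feature at the point $e_1$. For $\max\{t,0\}$ on the $\ell_1$ ball, such features therefore have cost $\exp(\Omega(1/\epsilon))$. The features of Algorithm 1 have cost $\exp(O(1/\sqrt\epsilon))$, and by Lemmas 3 and 12 no feature map with bias $\epsilon$ improves the order of this exponent in high dimension.
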